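# The Limits of Sampling-Based Cardinality Estimation for Nested Key–Foreign Key Antijoins

Claude

*Autonomous unpublished manuscript*

**Abstract.** A query optimizer that keeps one random sample per table would like to use it for every subset-based query. We determine how far this is possible for queries built from selections, Boolean connectives, EXISTS, and NOT EXISTS, where subqueries descend a tree of key–foreign key relationships. The query is fixed, each of at most $N$ tuples is sampled independently with a fixed probability $q<1$, and error is additive and worst-case over databases. The answer depends on the alternation level of the query, which counts the layers of negation that cannot be rewritten away. First, level one admits error $N^{1-c}$, while every other query forces error $\Omega(N/\log^3N)$, even at $q=0.99$. Second, the deterioration stops at level three: every query of level three or more has optimal error $N/(\log N)^{2+o(1)}$. Third, two nested antijoins have optimal error $N/(\log N)^{\kappa+o(1)}$, with $\kappa=2+q/(2-3q)$ for $q\le1/2$ and $\kappa=3$ otherwise. The lower bounds hold for a workload of two patterns that is known exactly. We also show that sampling ratios much larger than $1/\log N$ give error $o(N)$ for all these queries.

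## 1. INTRODUCTION

To position an antijoin in a plan, a cost-based optimizer has to predict how many tuples survive it. Independent per-table samples are an attractive basis for this prediction, since they can be drawn before the query is known and need no index. Their weakness is that a tuple can lose all of its matches through sampling alone.

Joshi and Jermaine [2009] and Rusu et al. [2015] correct for this effect with superpopulation models, which the latter learn from the query workload. Both treat a single antijoin whose two inputs can be sampled directly. In a query plan, however, the input of one antijoin may be the output of another, and only the base tables have samples. This raises three questions. Which plans can still be estimated accurately? Does accuracy keep falling as operators are stacked? Can workload knowledge make up the loss?

*Motivating Example.* The following TPC-H statement defines a query $Q_1$ when the bracketed word is left out and a query $Q_2$ when it is included.

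```
SELECT COUNT(*) FROM customer
WHERE NOT EXISTS (
  SELECT * FROM orders
  WHERE o_custkey = c_custkey AND [NOT] EXISTS (
    SELECT * FROM lineitem
    WHERE l_orderkey = o_orderkey AND l_receiptdate > l_commitdate))
```

$Q_1$ counts the customers none of whose orders has a late item. $Q_2$ counts those all of whose orders have one. We prove that any fixed sampling ratio estimates $Q_1$ within $N^{1-c}$. For $Q_2$ we construct two populations, with $O(\log^3N)$ tuples per customer, whose selectivities are at least 90% and at most 5%. A 99% sample of every table cannot reliably tell them apart.

*Problem Statement and Contributions.* We study the smallest worst-case additive error achievable from Bernoulli samples, for fixed queries that descend key–foreign key relationships. Our contributions are as follows.

— We characterize the queries that admit error $N^{1-c}$ at a fixed sampling ratio. They are exactly those equivalent to a Boolean combination of negation-free queries.

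— We construct an estimator with error $N/(\log N)^{2-o(1)}$ at every nesting depth, and prove its exponent optimal for every query of alternation level at least three.

— We find the exact exponent for $Q_2$ at every fixed sampling ratio.

— We prove the lower bounds within a known two-pattern mixture model, so learning that model cannot overcome them.

— We give an $O(N/(q\log N))$ bound whose constant does not depend on the query.

The results concern statistical accuracy and are asymptotic. We make no claims about running time or performance on typical data.

*Organization.* Section 2 defines the problem and Section 3 reviews linear estimators. Section 4 states the theorems, which are proved in Sections 5 to 8. Section 9 covers related work, and Section 10 lists what remains open.

## 2. THE NESTED ANTIJOIN SIZE-ESTIMATION PROBLEM

The schema is a fixed rooted tree of tables. Its root is the outer table, and every other table has a foreign key to its parent. A database is therefore a forest, with one tree $T_r$ for each outer tuple $r$. Every tuple has a *label* from a finite set, which records its table and the truth values of the query's selection predicates on non-key attributes.

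All trees below are finite, unordered, labeled, and consistent with the schema. We write $|T|$ for the number of nodes and $T_s$ for the subtree at node $s$. A *rooted subtree* of $T$ is a connected set of nodes containing the root. Logarithms are natural unless a base is shown.

A *condition* is built from tests on the root label by AND, OR, NOT, and "EXISTS a child whose subtree satisfies $\psi$," where $\psi$ is a condition. We regard it as a function $\varphi$ from trees to $\{0,1\}$. The query result is $\sum_r\varphi(T_r)$.

Each tuple is sampled independently with probability $q$. An estimator knows $N$ and $q$ and sees the sampled tuples, including their keys and foreign keys. Define

$$\mathrm{Err}_\varphi(N,q)=\inf_{\text{estimators}}\ \sup_{\text{databases with}\ \le N\ \text{tuples}}\ \mathbb E\,\Big|\text{estimate}-\sum_r\varphi(T_r)\Big|.$$

In this model outer tuples do not share matches, which is also assumed in the generative model of Rusu et al. [2015]. Some such restriction is needed. If one inner tuple could match all outer tuples, the result could hinge on a tuple that is missed with probability $1-q$, and the error would be $\Omega(N)$.

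*Alternation Level.* Tests on the root label have level 0. A condition has level at most $j+1$ if it is equivalent to a Boolean combination of conditions built from those of level at most $j$ by AND, OR, and EXISTS only. Its *level* is the least such bound. Conditions built from label tests by AND, OR, and EXISTS are called *negation-free*.

Thus $Q_1$ has level 1. We verify in Section 7.1 that $Q_2$ has level 2 and that a chain of three or more NOT EXISTS has level at least 3.

## 3. SAMPLING-BASED ESTIMATORS

### 3.1. Linear Estimators

The estimators of Joshi and Jermaine [2009] and Rusu et al. [2015] give each sampled outer tuple a weight that depends on its number of sampled matches. We let the weight depend on its sampled tree.

Let $T^q$ be the component of the root when every other node of $T$ is kept with probability $q$. For each real function $F$ on trees there is a unique function $g$ with $\mathbb E\,g(T^q)=F(T)$ for all $T$, by induction on $|T|$. Put $\|F\|_q=\sup|g|$. The estimator $q^{-1}\sum_{r\text{ sampled}}g(T_r^q)$ is a sum of independent terms. Its expected error is therefore at most

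$$\sum_r|F(T_r)-\varphi(T_r)|+\sqrt{N/q}\,\|F\|_q.\tag{1}$$

The quantity $\|F\|_q$ is a norm, possibly infinite, and $|F|\le\|F\|_q$. It is nonincreasing in $q$, because a sample can be thinned. Moreover, for $q_1+q_2\le1$,

$$\|FG\|_{q_1+q_2}\le\|F\|_{q_1}\|G\|_{q_2}.\tag{2}$$

Indeed, a sample of ratio $1-(1-q_1)(1-q_2)$ can be randomly decomposed into independent, possibly overlapping samples of ratios $q_1$ and $q_2$. We multiply the two weights and average over the decomposition.

### 3.2. A Single Antijoin

For one antijoin, the trade-off in Eq. (1) is known from lossy population recovery. Put $b(q)=\max\{0,(1-2q)/q\}$.

**FACT 3.1** [Polyanskiy et al. 2017, Eqs. (16)–(20) and Proposition 9]. *For every integer $n$ and $\delta\in(0,1)$ there is $g:\{0,\dots,n\}\to\mathbb R$ with $|g|\le\delta^{-b(q)}$ and $|\mathbb E\,g(\mathrm{Bin}(j,q))-\mathbf 1[j=0]|\le\delta$ for $0\le j\le n$.*

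A single antijoin thus has error $N^{1-c}$ at every fixed ratio.

## 4. ESTIMATION ERROR BY ALTERNATION LEVEL

**THEOREM 4.1.** *In the model of Section 2, fix a condition $\varphi$ and $q\in(0,1)$. There are $c,C>0$ such that the following hold for all large $N$.*

*(a) If $\varphi$ has level at most 1, then $\mathrm{Err}_\varphi(N,q)\le N^{1-c}$.*

*(b) If $\varphi$ has level at least 2, then*
$$\frac{cN}{\log^3N}\le\mathrm{Err}_\varphi(N,q)\le\frac{N(\log\log N)^C}{\log^2N}.$$

*(c) If $\varphi$ has level at least 3, then*
$$\mathrm{Err}_\varphi(N,q)\ge\frac{cN}{\log^2N\,(\log\log N)^5}.$$

**THEOREM 4.2.** *For fixed $q\in(0,1)$, we have $\mathrm{Err}_{Q_2}(N,q)=N/(\log N)^{\kappa(q)+o(1)}$, where*
$$\kappa(q)=2+\frac1{1+2b(q)}=\begin{cases}2+\dfrac{q}{2-3q},&q\le1/2,\\[4pt]3,&q\ge1/2.\end{cases}$$

Every exponent between 2 and 3 therefore occurs, and neither exponent in Theorem 4.1(b) can be improved.

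**THEOREM 4.3.** *There is an absolute constant $C$ such that $\mathrm{Err}_\varphi(N,q)\le CN/(q\log N)$ for every tree-shaped schema, every function $\varphi$ from trees to $[0,1]$, every $q\in(0,1]$, and every $N\ge2$.*

*High-Level Description.* At most $N/n$ trees have more than $n$ nodes. It therefore suffices to approximate $\varphi$ on trees of size at most $n$, using norm $N^{o(1)}$. We group the children of the root by the approximate size $m$ of their subtrees. A group has about $n/m$ members at most, so NOT EXISTS over it is approximated by a polynomial of degree about $\sqrt{n/m}$. By induction, each member costs about $\sqrt m$ in the logarithm of the norm. The product is $\sqrt n$ regardless of $m$ and of the depth, so $n$ can be nearly $\log^2N$.

The lower bounds rest on the fact that sampling makes a complete subtree look like an incomplete one. Many complete subtrees can then conceal a few that are really incomplete. Applying this concealment twice already reaches the upper bound.

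In Sections 5 to 7, constants may depend on the schema, the condition, and the fixed sampling ratios.

## 5. ESTIMATION WITHOUT ALTERNATION

**LEMMA 5.1.** *Let $F=1-\varphi$ with $\varphi$ negation-free, or let $F(T)=e^{-\lambda|T|}$ with $\lambda\ge0$. For every $\delta\in(0,1)$ there is $\tilde F$ with $|\tilde F-F|\le\delta$ on all trees and $\|\tilde F\|_q\le(2/\delta)^C$. The constant $C$ does not depend on $\lambda$.*

PROOF. The function $h_T(z)=\mathbb E\,F(T^z)$ is a polynomial in $z$. It satisfies

$$h_T(1)=F(T),\qquad h_T(z)=\mathbb E\,h_{T^q}(z/q).\tag{3}$$

The second identity holds for $0\le z\le q$ by thinning, and hence for all complex $z$.

For an integer $w\ge1$, the open set
$$\Omega=\{z\in\mathbb C:(|z|+|1-z|)^j-|z|^j<1\text{ for }1\le j\le w\}$$
contains $(0,1]$. Consider any family of subsets of a finite ground set, each of size at most $w$. Let $h(z)$ be the probability that a sample of ratio $z$ contains none of them. We claim that $|h|\le1$ on $\Omega$.

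This is clear if the family is empty or contains the empty set. Otherwise choose a member $U$ and condition on its intersection $V$ with the sample:
$$h(z)=\sum_{V\subsetneq U}z^{|V|}(1-z)^{|U|-|V|}h_V(z).$$
Each $h_V$ has the same form on a smaller ground set. On $\Omega$, the absolute values of the coefficients sum to less than 1. The claim follows by induction.

A negation-free condition with $w$ occurrences of EXISTS holds exactly when it holds on some rooted subtree with at most $w$ nonroot nodes. So $|h_T|\le1$ on $\Omega$ in the first case.

In the second case, mark each nonroot node independently with probability $1-e^{-\lambda}$. Then $F$ is $e^{-\lambda}$ times the probability that no node is marked. Apply the claim to the paths leading to marked nodes, with $w$ the height of the schema, and average over the marks. Again $|h_T|\le1$ on $\Omega$.

Choose an open rectangle inside $\Omega$ that contains $[q/2,1]$. Let $\Phi$ map the unit disk conformally onto it, with $\Phi(0)=q/2$ and $\Phi(r)=1$ for some $r\in(0,1)$. Since $1/2\in\Omega$, there is $r_0\in(0,r)$ with $\Phi(\zeta)/q\in\Omega$ for $|\zeta|\le r_0$. Writing $[\zeta^j]$ for a Taylor coefficient, set
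$$g(U)=\mathrm{Re}\sum_{j<K}r^j\,[\zeta^j]\,h_U(\Phi(\zeta)/q).$$

Cauchy's estimate gives $|g|\le\sum_{j<K}(r/r_0)^j=e^{O(K)}$. By Eq. (3), $\mathbb E\,g(T^q)$ is the real part of the truncated Taylor series of $h_T\circ\Phi$, evaluated at $r$. That series has coefficients of modulus at most 1, so $|\mathbb E\,g(T^q)-F(T)|\le r^K/(1-r)$. Take $K=O(\log(2/\delta))$. ∎

PROOF OF THEOREM 4.1(a). Conjunctions of negation-free conditions are negation-free. Hence a Boolean combination of such conditions is also a linear combination of such conditions. Lemma 5.1 and Eq. (1) give error $O(N\delta+\sqrt N\,\delta^{-C})$. Take $\delta=N^{-1/(2C+2)}$. ∎

## 6. ESTIMATION AT ANY DEPTH

### 6.1. Suppressing Large Trees

An approximation designed for small trees can be enormous on large ones. The sample does not reveal the size of a tree, but Lemma 5.1 provides a substitute.

**LEMMA 6.1.** *Let $D\ge L\ge1$ and $\|F\|_{q_1}\le e^D$, and suppose $|F-\varphi|\le e^{-L}$ on trees of size at most $4n$. For fixed $q_2\in(0,1-q_1]$ there is $G$ such that $\|G\|_{q_1+q_2}\le e^{O(D)}$, $|G|\le3$ on all trees, and $|G-\varphi|\le3e^{-L}$ on trees of size at most $n$.*

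PROOF. Put $y=2^{-|T|/(2n)}$ and $A(y)=\Pr[\mathrm{Bin}(K,y)\ge K/2]$. Then $y\ge2^{-1/2}$ when $|T|\le n$, and $y\le1/4$ when $|T|\ge4n$. By Hoeffding's inequality, for a suitable $K=O(D)$, the value $A(y)$ is within $e^{-D}/2$ of 1 in the first case and of 0 in the second.

The coefficients of the polynomial $A$ have absolute sum at most $3^K$. Approximate each power of $y$ within $3^{-K}e^{-D}/2$ by Lemma 5.1. This gives $\chi$ with $|\chi-A(y)|\le e^{-D}/2$ and $\|\chi\|_{q_2}\le e^{O(D)}$.

Take $G=F\chi$. Eq. (2) bounds its norm. For $|T|\le n$ its error is at most $3e^{-L}$. For $|T|\le4n$ we have $|G|\le(1+1/e)^2$. For larger trees, $|G|\le e^De^{-D}=1$. ∎

**COROLLARY 6.2.** *Fix $q_1<q$ and let $n=n(N)\to\infty$. Suppose $F$ is within $1/n$ of $\varphi$ on trees of size at most $n$, and $n+\|F\|_{q_1}=N^{o(1)}$. Then $\mathrm{Err}_\varphi(N,q)=O(N/n)$.*

PROOF. Apply Lemma 6.1 with $n/4$ in place of $n$. The result satisfies $|G(T)-\varphi(T)|\le16|T|/n$ for all $T$, and $\|G\|_q\le N^{o(1)}$. Now use Eq. (1). ∎

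### 6.2. One Antijoin over Several Classes

**LEMMA 6.3.** *Let $L\ge3$ and $n,I+1\le e^L$. Let $f_0,\dots,f_I$ be nonnegative functions on trees with sum at most 1. Suppose $\tilde f_i$ is within $e^{-10L}$ of $f_i$ on trees of size at most $n$, and $\|\tilde f_i\|_q\le e^{D_i}$ with $D_i\ge L$. Let $M_i\ge36L^2$ be integers. Then there is $H$ with*
$$\log\|H\|_q\le O\Big(L\sum_i\sqrt{M_i}\,D_i\Big)$$
*such that, with $s$ ranging over the children of the root,*
$$\Big|H(T)-\prod_s\Big(1-\sum_if_i(T_s)\Big)\Big|\le e^{-L}$$
*whenever $|T|\le n$ and $\sum_sf_i(T_s)\le M_i/14$ for all $i$.*

PROOF. Independently give each child $s$ class $i$ with probability $f_i(T_s)$, and no class with the remaining probability. Call this law $\mu_s$, and let $X_i$ count the children of class $i$. The product to be approximated is $\Pr[X=0]$.

*The polynomial.* Let $\mathrm{Ch}_d$ be the Chebyshev polynomial of degree $d$. Put $d_i=\lceil L\sqrt{M_i}\rceil\le M_i$ and
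$$P_i(x)=\mathrm{Ch}_{d_i}\Big(\frac{M_i+1-2x}{M_i-1}\Big)\Big/\mathrm{Ch}_{d_i}\Big(\frac{M_i+1}{M_i-1}\Big),\qquad P(x)=\prod_iP_i(x_i).$$
The denominator is at least $\frac12e^{2d_i/\sqrt{M_i}}$. So $P_i(0)=1$ and $|P_i|\le2e^{-2L}$ on $[1,M_i]$. Since $\mathrm{Ch}_d(1+u)\le e^{d\sqrt{2u}}$ for $u\ge0$, every nonnegative integer vector $x$ satisfies
$$|P(x)|\le Z(x):=\prod_i\exp\big(6L\sqrt{(x_i-M_i)_+}\big).$$

If $x_i>M_i$, then $6L\sqrt{x_i-M_i}\le x_i\le2x_i-M_i$. For any set $A$ of classes,
$$\mathbb E\prod_{i\in A}e^{2X_i}=\prod_s\Big(1+(e^2-1)\sum_{i\in A}f_i(T_s)\Big)\le\prod_{i\in A}e^{M_i/2}.$$
Summing over the possible nonempty sets of classes with $X_i>M_i$ gives
$$\mathbb E\big[Z(X);\ \text{some }X_i>M_i\big]\le\prod_i(1+e^{-M_i/2})-1\le e^{-2L}.$$
Consequently $\mathbb E\,Z(X)\le2$ and $|\mathbb E\,P(X)-\Pr[X=0]|\le3e^{-2L}$.

*Replacing $f_i$ by $\tilde f_i$.* This replaces $\mu_s$ by a signed measure $\tilde\mu_s=\mu_s+e_s$ of total mass 1, where $\|e_s\|_1\le2e^{-9L}$. Expand $\bigotimes_s(\mu_s+e_s)$.

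The function $Z$ is nondecreasing, and raising one coordinate by 1 multiplies it by at most $e^{6L}$. A term with $j$ factors $e_s$ therefore contributes at most $2(2e^{-9L}e^{6L})^j$ in absolute value to the integral of $P$. There are at most $n^j/j!$ such terms. Their total over $j\ge1$ is at most $2(\exp(2e^{-2L})-1)\le5e^{-2L}$. Hence $\int P\,d\bigotimes_s\tilde\mu_s$ is within $8e^{-2L}\le e^{-L}$ of $\Pr[X=0]$.

*The weights.* Write $P_i(x)=\sum_{a\le d_i}c_{i,a}\binom xa$. The coefficient $c_{i,a}$ is the $a$th forward difference at 0, so $|c_{i,a}|\le2^a$. The integral above equals
$$\sum_{A_0,\dots,A_I}\ \prod_i\Big(c_{i,|A_i|}\prod_{s\in A_i}\tilde f_i(T_s)\Big),$$
where the $A_i$ are disjoint sets of children with $|A_i|\le d_i$.

Restrict this sum to sampled children, and replace each $\tilde f_i$ by $1/q$ times its weight function. The result is unbiased because the sets are disjoint. If more than $n$ children are sampled, use weight 0 instead. The weight is at most $\prod_i(4ne^{D_i}/q)^{d_i}$ in absolute value. Let $H$ be its expectation. ∎

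### 6.3. Stacking Antijoins

**THEOREM 6.4.** *For every condition $\varphi$ and $q\in(0,1)$ there is $C$ with the following property. For all $n\ge2$ and $L\ge\log n+3$, some $F$ with $\log\|F\|_q\le\sqrt n\,L^C$ is within $e^{-L}$ of $\varphi$ on trees of size at most $n$.*

PROOF. We use induction on the nesting depth of EXISTS, for all $q$ at once. Label tests have norm at most 1, and multiplying by one does not increase a norm.

A condition is a Boolean function of label tests and NOT EXISTS subconditions. A product of such subconditions is a single NOT EXISTS applied to a disjunction. After multilinear expansion, and a constant increase of $L$, it thus suffices to treat
$$\varphi(T)=\prod_s(1-\psi(T_s)),$$
where $\psi$ has smaller depth.

Put $I=\lceil\log_2n\rceil$. For a tree $S$, define $y_{-1}=0$, $y_I=1$, and $y_i(S)=2^{-|S|/2^i}$ for $0\le i<I$. Let $w_i=y_i-y_{i-1}\ge0$ and $f_i=\psi w_i$. Then $\sum_if_i=\psi$ and $w_i(S)\le2|S|/2^i$. With
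$$M_i=\lceil72L^2n/2^i\rceil\ge36L^2,$$
every tree of size at most $n$ satisfies $\sum_sf_i(T_s)\le2n/2^i\le M_i/14$.

To approximate $f_i$, put $L'=12L$ and $n_i=2^{i+1}L'$. Since $L'\ge\log(4n_i)+3$, the induction hypothesis applies to $\psi$ with parameters $4n_i$, $L'$, and $q/3$. Lemma 6.1 then gives $G_i$ with
$$|G_i|\le3,\qquad\log\|G_i\|_{2q/3}\le2^{i/2}L^{O(1)},$$
and with $|G_i-\psi|\le3e^{-L'}$ on trees of size at most $n_i$. Lemma 5.1 gives $\tilde w_i$ within $2e^{-L'}$ of $w_i$, with $\log\|\tilde w_i\|_{q/3}\le O(L)$. Set $\tilde f_i=G_i\tilde w_i$.

If $|S|\le n_i$, then $|\tilde f_i(S)-f_i(S)|\le9e^{-L'}$. If $n_i<|S|\le n$, then $i<I$ and $w_i(S)\le y_i(S)\le e^{-L'}$, so the difference is at most $10e^{-L'}$. Both bounds are below $e^{-10L}$.

By Eq. (2), Lemma 6.3 applies with $D_i=2^{i/2}L^{O(1)}$. The logarithm of the resulting norm is at most
$$\sum_{i\le I}\sqrt{n/2^i}\cdot2^{i/2}\cdot L^{O(1)}=\sqrt n\,L^{O(1)}.\qquad∎$$

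For the upper bound in Theorem 4.1(b), use Theorem 6.4 at ratio $q/2$, with $n=\log^2N/(\log\log N)^{2C+2}$ and $L=\log n+3$. The logarithm of the norm is at most $O(\log N/\log\log N)$, so Corollary 6.2 applies.

### 6.4. A Sharper Estimator for Two Antijoins

We prove the upper bound in Theorem 4.2. Let $\psi$ say that an order has no late item. Let $X$ count such orders of a customer, so that the condition is $X=0$. A rough estimate of $X$ lets us use a polynomial of lower degree.

Fix $q_1,q_2>0$ with $q_1+q_2<q$. Write $b=b(q_1)$ and $\kappa=\kappa(q_1)=(3+4b)/(1+2b)$. For large integers $n$, put
$$L=\log n+3,\qquad M=\lceil L^2n^{2/\kappa}\rceil,\qquad\theta=M/14.$$
We consider trees of size at most $n$.

Since $1-\psi$ is negation-free, Lemma 5.1 and Lemma 6.3 with one class give $H$ with $\log\|H\|_{q_2}\le O(L^2\sqrt M)$. It is within $e^{-L}$ of $\mathbf 1[X=0]$ whenever $X\le\theta$.

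Next take $g$ from Fact 3.1 at ratio $q_1$, with $\delta=\theta/(4n)<1$, and extend it by zero. Let $\hat X$ be the sum of $g(\text{number of sampled late items})/q_1$ over the sampled orders. Then $|\mathbb E\hat X-X|\le\theta/4$. Define $G(T)=\Pr[\hat X\le\theta/2]$, so that $\|G\|_{q_1}\le1$.

By Hoeffding's inequality, $G\ge1-\eta$ when $X=0$ and $G\le\eta$ when $X>\theta$, where
$$\log\frac1\eta=\frac{\theta^2q_1^2\delta^{2b}}{32n}=\Omega\Big(\frac{M^{2+2b}}{n^{1+2b}}\Big)=\Omega(L^3\sqrt M).$$
For large $n$, therefore, $\eta\max\{1,\|H\|_{q_2}\}\le e^{-L}$. In each of the cases $X=0$, $1\le X\le\theta$, and $X>\theta$, the product $GH$ is within $3e^{-L}\le1/n$ of $\mathbf 1[X=0]$.

Eq. (2) gives $\log\|GH\|_{q_1+q_2}\le O(L^3n^{1/\kappa})$. Corollary 6.2 thus applies with $n=\lfloor(\log N)^{\kappa-\epsilon}\rfloor$ for any small fixed $\epsilon>0$. Let $\epsilon\to0$ and $q_1\to q$. ∎

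## 7. INDISTINGUISHABLE WORKLOADS

### 7.1. Locating an Alternation

Write $A\sim B$ (bisimilarity) if the roots have the same label and every child subtree of either tree is $\sim$ to a child subtree of the other. Conditions are constant on $\sim$-classes. Duplicating a subtree, or replacing it by a bisimilar one, preserves the class of the whole tree. There are finitely many classes, by induction on height.

Let $A\equiv_0B$ mean that the root labels agree. Write $A\preceq_{j+1}B$ if $A\equiv_jB$ and every child subtree of $A$ is $\preceq_{j+1}$ some child subtree of $B$. Write $A\equiv_{j+1}B$ if this holds in both directions. These relations are preorders containing $\sim$. They are a form of the nested simulations of Groote and Vaandrager [1992], and the first part of the next lemma is the corresponding logical characterization.

We write $\Gamma+\alpha$ for the tree $\Gamma$ with $\alpha$ attached below its root.

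**LEMMA 7.1.** *A condition has level at most $j$ if and only if it is constant on $\equiv_j$-classes. If $\varphi$ has level greater than $j\ge1$, there are a tree $\Gamma$, a child subtree $\beta$ of its root, and a tree $\alpha\preceq_j\beta$ with $\varphi(\Gamma+\alpha)\ne\varphi(\Gamma)$.*

PROOF. The first statement is clear for $j=0$. Assume it for $j$. By structural induction, the truth of any condition built from level-$j$ conditions by AND, OR, and EXISTS is preserved along $\preceq_{j+1}$.

Conversely, "$A\preceq_{j+1}T$" is such a condition on $T$. It is the conjunction of "$T\equiv_jA$" with one EXISTS for each child of $A$. As $A$ ranges over finitely many representatives, these tests determine the $\equiv_{j+1}$-class of $T$.

For the second statement, take $A\equiv_jB$ with $\varphi(A)\ne\varphi(B)$. Attach the child subtrees of $B$ to the root of $A$ one at a time, and likewise those of $A$ to $B$. Both sequences end in the same tree, so some attachment changes $\varphi$. Every attached tree is $\preceq_j$ a child subtree that is already present. ∎

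For example, let $A$ be a customer with one order containing one late item, and let $B$ have an additional empty order. Then $A\equiv_1B$, but only $A$ satisfies $Q_2$. So $Q_2$ has level 2.

Also $A\preceq_2B$. Hence a root with child $B$ is $\equiv_2$ a root with children $A$ and $B$, and a chain of three NOT EXISTS separates these two trees. Adding a path above both roots handles longer chains.

### 7.2. Two-Pattern Workloads

Sample every node of a tree with probability $q$. The *observation* consists of the sampled nodes and all their ancestors, with labels and sampling indicators, up to isomorphism. It may be empty. For a distribution $\sigma$ on trees, let $\hat\sigma$ be the law of the observation.

In our instances, keys are assigned by a uniformly random injection and other attributes are determined by labels. The actual sample can then be simulated from the observations. We write TV for total variation distance.

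**LEMMA 7.2.** *Let $\tau_0,\tau_1$ be distributions on trees of size at most $s$, under which the probabilities of $\varphi$ differ by at least $0.8$. If $\mathrm{TV}(\hat\tau_0,\hat\tau_1)\le1/(10N)$, then $\mathrm{Err}_\varphi(N,q)\ge0.35\lfloor N/s\rfloor$.*

PROOF. Choose one of the two patterns by a fair coin, and draw $m=\lfloor N/s\rfloor$ trees independently from it. The two expected results differ by at least $0.8m$. The two sample laws are within $0.1$ in total variation. We may clip the estimate to $[0,m]$, and then its two expectations differ by at most $0.1m$. The two expected errors therefore sum to at least $0.7m$. ∎

This is the mixture model of Rusu et al. [2015], with trees in place of match counts. The bound applies to an estimator that knows both patterns and their weights. It therefore also applies after training on any number of independent earlier draws.

*Exact Table Sizes Do Not Help.* Add a dummy tree with one tuple per table. Pad each inner table to size $\Lambda N$ with childless tuples attached to the dummy tree, for a large constant $\Lambda$. This changes the result by at most 1, and all table sizes are now fixed.

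A table with $Y$ original tuples contributes $\mathrm{Bin}(\Lambda N-1-Y,q)$ sampled padding tuples. Replace $Y$ by $\hat Y=\lfloor(\text{number of sampled original tuples})/q\rfloor$. We have $\mathbb E|Y-\hat Y|=O(\sqrt N)$ and $\mathrm{TV}(\mathrm{Bin}(a,q),\mathrm{Bin}(a+1,q))=O(a^{-1/2})$, so the joint law changes by $O(\Lambda^{-1/2})$.

After this replacement, the padded sample can be simulated from the original one. For large $\Lambda$ the two padded sample laws are thus within $0.2$. All our lower bounds survive with different constants.

### 7.3. Concealing a Child

Define
$$\Delta(\sigma_0,\sigma_1)=\sum_o\frac{(\hat\sigma_0(o)-\hat\sigma_1(o))^2}{\hat\sigma_0(o)+\hat\sigma_1(o)}\le2\,\mathrm{TV}(\hat\sigma_0,\hat\sigma_1).$$

**LEMMA 7.3.** *Let $v$ be a node of a fixed tree, and let $\sigma_0,\sigma_1$ be distributions on trees that can be attached below $v$. Suppose a set of "bad" trees has probability 0 under $\sigma_0$ and at least $\delta$ under $\sigma_1$. Let $K,D\ge1$ be integers with*
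$$\Delta(\sigma_0,\sigma_1)\le\frac{\delta}{840KD}.\tag{4}$$
*Then there are two random ways to attach $n=\lceil70KD^2/\delta\rceil$ trees from the supports of $\sigma_0,\sigma_1$ below $v$, with the following properties. The probability that no attached tree is bad is at least $0.9$ in the first and at most $e^{-K}$ in the second. The two observation laws are within $2^{-D}$ in total variation.*

PROOF. Put $\epsilon=1/70$ and consider the $D+2$ points $0,\epsilon,1^2,\dots,D^2$. The divided-difference weights $\omega_x=1/\prod_{y\ne x}(x-y)$ annihilate all polynomials of degree at most $D$. For $1\le i\le D$,
$$\frac{|\omega_{i^2}|}{|\omega_0|}=\frac{2\epsilon}{i^2-\epsilon}\cdot\frac{D!^2}{(D-i)!\,(D+i)!}\le\frac{4\epsilon}{i^2}.$$
These ratios sum to at most $7\epsilon=0.1$. The weights $\omega_0$ and $\omega_\epsilon$ have opposite signs.

Normalize the positive and negative parts of $\omega$, and scale the points by $D^{-2}$. This gives probability measures $\pi_0,\pi_1$ on $[0,1]$ with equal moments up to order $D$. The first has mass at least $0.9$ at zero. The second is supported on $[\epsilon/D^2,1]$.

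Draw $t$ from $\pi_0$ or $\pi_1$, and then draw the $n$ trees independently from $(1-t)\sigma_0+t\sigma_1$. No tree is bad when $t=0$. Under $\pi_1$, the probability that none is bad is at most $(1-\epsilon\delta/D^2)^n\le e^{-K}$.

Let $\mu=(\hat\sigma_0+\hat\sigma_1)/2$ and $u=(\hat\sigma_1-\hat\sigma_0)/(\hat\sigma_0+\hat\sigma_1)$. Then $\mathbb E_\mu u=0$ and $\mathbb E_\mu u^2=\Delta/2$. Given $t$, the $n$ observations have density $\prod_i(1+(2t-1)u(o_i))$ with respect to $\mu^n$.

Expand this product, average over $t$, and subtract the two results. Terms of degree at most $D$ cancel. The others are orthogonal in $L^2(\mu^n)$ and have coefficients of modulus at most 2. Since Eq. (4) implies $n\Delta\le D/6$, the squared norm of the difference is at most
$$4\sum_{j>D}\binom nj(\Delta/2)^j\le4\sum_{j>D}(e/12)^j\le\tfrac43\,4^{-D}.$$
By Cauchy–Schwarz, the total variation is at most $2^{-D}$. The observation of the whole tree is a function of these $n$ observations and of independent sampling indicators, so the same bound holds for it. ∎

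A *step* from $\gamma$ to $\gamma^+$ attaches a tree $\alpha$ below some node $v$, where $\alpha\preceq_1\beta$ for an existing child subtree $\beta$ of $v$.

**LEMMA 7.4.** *Fix a step from $\gamma$ to $\gamma^+\not\sim\gamma$. For all integers $K,D\ge1$ there are distributions $\tau_0,\tau_1$ on trees of size $O(K^2D^3)$, each tree bisimilar to $\gamma$ or $\gamma^+$, with*
$$\tau_0(T\sim\gamma)\ge0.9,\qquad\tau_1(T\sim\gamma)\le e^{-K},\qquad\mathrm{TV}(\hat\tau_0,\hat\tau_1)\le2^{-D}.$$

PROOF. There is $\beta'\sim\beta$ that contains $\alpha$ as a rooted subtree. Indeed, by induction on height, each child subtree of $\alpha$ is a rooted subtree of a tree bisimilar to some child subtree of $\beta$. Attach these trees below the root of $\beta$.

Put $\eta=(1-q)^{|\beta'|}$. With probability at least $\eta$, no node of $\beta'$ outside $\alpha$ is sampled. Thus $\hat\beta'\ge\eta\hat\alpha$ pointwise, and $|\hat\alpha-\hat\beta'|\le\hat\beta'/\eta$.

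Call $\alpha$ bad; it differs from $\beta'$ because $\gamma^+\not\sim\gamma$. Let $\sigma_0$ always return $\beta'$. Let $\sigma_1$ return $\alpha$ with probability $\delta$ and $\beta'$ otherwise. Then
$$\Delta\le\delta^2\sum_o\frac{(\hat\alpha(o)-\hat\beta'(o))^2}{\hat\beta'(o)}\le\frac{2\delta^2}\eta.$$
So Eq. (4) holds with $\delta=\eta/(1680KD)$, and Lemma 7.3 attaches $O(K^2D^3)$ trees to $\gamma$. The result is bisimilar to $\gamma$ if none is bad, and to $\gamma^+$ otherwise. ∎

### 7.4. The Lower Bounds

Throughout this subsection, $D=\lceil\log_2(10N)\rceil$.

PROOF OF THE LOWER BOUND IN THEOREM 4.1(b). Lemma 7.1 with $j=1$ gives a step that changes $\varphi$. Apply Lemma 7.4 with $K=3$. The trees have size $O(\log^3N)$, and the probabilities of $\varphi$ differ by at least $0.9-e^{-3}>0.8$. Lemma 7.2 applies. ∎

PROOF OF THEOREM 4.1(c). We first show that if $\alpha\preceq_2\beta$, then a sequence of steps leads from $\alpha$ to a tree bisimilar to $\beta$. Since $\beta\preceq_1\alpha$, attaching each child subtree of $\beta$ to the root of $\alpha$ is a step. Each original child subtree of $\alpha$ is $\preceq_2$ some child subtree of $\beta$. By induction on height, further steps make it bisimilar to that subtree. The resulting tree is bisimilar to $\beta$.

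Take $\Gamma,\alpha,\beta$ from Lemma 7.1 with $j=2$, and such a sequence $\alpha=\alpha_0,\dots,\alpha_k\sim\beta$. Attach $\alpha_{k-1},\dots,\alpha_0$ below the root in this order, starting once from $\Gamma$ and once from $\Gamma+\alpha$. The starting values of $\varphi$ differ, while the final trees are bisimilar. So some attachment changes $\varphi$.

We obtain an index $i$ and a tree $\Gamma'$ that has a child subtree bisimilar to $\alpha_{i+1}$ and satisfies $\varphi(\Gamma'+\alpha_i)\ne\varphi(\Gamma')$. In particular, $\alpha_i\not\sim\alpha_{i+1}$.

Apply Lemma 7.4 to the step from $\alpha_i$ to $\alpha_{i+1}$, with both parameters equal to an integer $d$. Call a tree bad if it is bisimilar to $\alpha_i$. Let $\sigma_1=\tau_0$, and let $\sigma_0$ be $\tau_1$ conditioned on not being bad. These trees have size $O(d^5)$, and $\Delta(\sigma_0,\sigma_1)\le2(2^{-d}+e^{-d})$.

For a suitable $d=O(\log D)$, Eq. (4) holds with $\delta=0.9$ and $K=3$. Apply Lemma 7.3 at the root of $\Gamma'$. The result has size $O(D^2\log^5D)$. It is bisimilar to $\Gamma'$ if no attached tree is bad, and to $\Gamma'+\alpha_i$ otherwise. Lemma 7.2 finishes the proof. ∎

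PROOF OF THE LOWER BOUND IN THEOREM 4.2. For $q\ge1/2$, use Theorem 4.1(b). Suppose $q<1/2$. We make all items late, so that an order is described by its number of items. Call it bad if that number is zero.

Fix $r\in(0,1)$ and let $\lambda$ be large. Adapting a test function used by Jana et al. [2020], define
$$V(z)=\sum_j\nu_jz^j=(1-z)\exp\Big(-\lambda\,\frac{1+rz}{1-rz}\Big),\qquad\rho=\frac{1+r(1-2q)}{1-r(1-2q)}>1.$$
Then $\nu_0=e^{-\lambda}$ and $\sum_j\nu_j=0$. The exponential has modulus at most 1 for $|z|<1/r$. Hence $|\nu_j|\le(1+1/r)r^j$, and $\|\nu\|_1\le A$ for a constant $A$ depending only on $r$.

Sampling the items turns $\nu$ into a signed measure $\nu'$ with generating function $V(1-q+qz)$. For $|z|\le1$, the point $w=r(1-q+qz)$ lies in the disk with diameter $[r(1-2q),r]$. On that disk, $\mathrm{Re}\frac{1+w}{1-w}\ge\rho$. Parseval's identity gives $\|\nu'\|_2\le2e^{-\lambda\rho}$.

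Choose $J=O(\lambda)$ with $\sum_{j>J}|\nu_j|\le e^{-\lambda\rho}$, and move this tail to the point $J$. Now $\nu$ is supported on $\{0,\dots,J\}$, has total mass zero, and satisfies $\|\nu'\|_2\le4e^{-\lambda\rho}$.

Let $J'=\lceil J/q\rceil$. Form $\sigma_0$ by spreading mass $1/2$ uniformly on $\{1,\dots,J'\}$, adding the negative part $\nu^-/(2A)$, and placing the remaining mass at 1. Then $\sigma_1=\sigma_0+\nu/(2A)$ is also a probability measure. Bad orders have probability 0 under $\sigma_0$ and $\delta=e^{-\lambda}/(2A)$ under $\sigma_1$.

Every $i\le J$ is a mode of $\mathrm{Bin}(j,q)$ for $j=\max\{1,\lceil i/q\rceil-1\}\le J'$. Under $\sigma_0$, exactly $i$ items are therefore sampled with probability at least $1/(2J'(J'+1))$. An order's observation is determined by this count and by its own independent sampling indicator. Hence $\Delta=O(\lambda^2e^{-2\lambda\rho})$.

Take $\lambda=(\log D+3\log\log D)/(2\rho-1)$. Then Eq. (4) holds with $K=3$ for large $N$. Apply Lemma 7.3 below a single customer. The resulting trees have size
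$$O(JD^2/\delta)=D^{2+1/(2\rho-1)+o(1)}.$$
Now use Lemma 7.2. As $r\to1$, we have $2\rho-1\to(2-3q)/q$, which gives the exponent $\kappa(q)$. ∎

## 8. SMALL SAMPLING RATIOS

PROOF OF THEOREM 4.3. By thinning, assume $q\le1/2$. Also assume that $q\log N$ exceeds a large absolute constant, since error $N$ is trivial. Put $K=\lfloor(\log N)/10\rfloor$ and $L=\lfloor qK/10\rfloor$. Replacing $\varphi$ by $F(T)=\varphi(T)\mathbf 1[|T|\le L]$ changes the result by at most $N/L$.

For a rooted subtree $U$ of $T$, let $\partial U$ count the nodes outside $U$ whose parent is in $U$. The polynomial of Eq. (3) is
$$h_T(z)=\sum_UF(U)z^{|U|-1}(1-z)^{\partial U}.$$
For $|x|<1$ and $p=1-|x|$, the probabilities $p^{|U|-1}(1-p)^{\partial U}$ sum to 1. Therefore
$$|h_T(1-x)|\le\Big(\frac{|1-x|}{1-|x|}\Big)^L.\tag{5}$$

Let $a=1-q$ and
$$B(x)=\frac{x-a}{1-ax},\qquad W(x)=\frac{(1-ax)^L}{x}\Big(\frac{-a}{B(x)}\Big)^K.$$
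The only possible poles of $h_T(1-x)W(x)$ are 0 and $a$. The residue at 0 is $F(T)$. Both points lie inside the circle $\mathcal C$ given by $|B(x)|^2=(1+a^2)/2$, which lies in the unit disk.

The identity $1-|B(x)|^2=(1-a^2)(1-|x|^2)/|1-ax|^2$ shows that $1-|x|^2=|1-ax|^2/2$ on $\mathcal C$. So on $\mathcal C$ we have $|x|\ge1/3$ and $1-|x|\ge|1-ax|^2/4$. We also have $|1-x|\le2|1-ax|$ and $|a/B(x)|^2\le a$. By Eq. (5), the sum of the two residues has modulus at most
$$3\cdot8^Le^{-qK/2}\le3e^{-2L}.$$

Define
$$g(U)=-\mathrm{Re}\,\frac1{2\pi i}\oint_{|x-a|=q/2}h_U\Big(\frac{1-x}q\Big)W(x)\,dx.$$
By Eq. (3), $\mathbb E\,g(T^q)$ is minus the residue at $a$. It is thus within $3e^{-2L}$ of $F(T)$.

On this small circle $|(1-x)/q-1|=1/2$, so Eq. (5) bounds the factor $h_U$ by $3^L$. Moreover, $|x|\ge1/4$, $|1-ax|\le5q/2$, and $|a/B(x)|\le5$ there. Hence $|g|\le4^L5^K\le N^{0.17}$. Eq. (1) gives error
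$$O\big(N/L+N^{0.67}\sqrt{\log N}\big)=O\big(N/(q\log N)\big).\qquad∎$$

Thus $q\log N\to\infty$ suffices for error $o(N)$. This condition is necessary already for counting distinct values [Wu and Yang 2018; Jana et al. 2020]. It is therefore necessary for one antijoin, whose result is the outer table size minus the number of distinct foreign keys.

## 9. RELATED WORK

*Antijoin Cardinality Estimation.* Jermaine et al. [2005] estimate subset-based queries with the help of an index on the inner table. Joshi and Jermaine [2009] work from samples alone. Rusu et al. [2015], our starting point, add a mixture model learned from the workload. They mention subquery inputs without pursuing them. None of these works determines the optimal error.

Our lower bounds do not apply to indexes or correlated samples [Acharya et al. 1999]. Sampling outer tuples together with their entire trees gives error at most $\sqrt{N/q}$ for every condition. Theorem 4.1 therefore identifies the queries for which independent samples cannot provide a polynomial rate in place of such structures. Liu and Wang [2020] prove space lower bounds for join synopses under relative error, which is a different question.

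*Distinct Values and Profiles.* Charikar et al. [2000], Raskhodnikova et al. [2009], and Wu and Yang [2018] establish the limits of distinct-value estimation. Matching moments is a standard lower-bound method in that literature. Jana et al. [2020] estimate the profile of a population with normalized error $O(1/(q\log N))$. Theorem 4.3 obtains that rate for any one bounded function of trees of arbitrary height.

*Population Recovery.* A single antijoin with disjoint matches corresponds to lossy population recovery [Moitra and Saks 2013; Polyanskiy et al. 2017; De et al. 2017]. Our use of analytic continuation follows these works. The last two also prove sample complexity $\exp(\Theta(d^{1/3}))$, at constant accuracy, for $d$-bit strings under bit-flip noise. This is the closest precedent for our exponent 3, because an inner antijoin turns erasures into one-sided flips. They do not treat nested conditions, the exponent 2, or the exponents between 2 and 3. The random tree $T^q$ appears as the all-or-nothing deletion model of Brailovskaya and Rácz [2021], who reconstruct the labels of a known tree from repeated traces.

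*Approximate Degree.* The Chebyshev approximation of OR goes back to Nisan and Szegedy [1994]. The measures supported on squares in Lemma 7.3 adapt the dual polynomial of Špalek [2008]. Theorem 6.4 resembles the square-root bound for AND–OR formulas of Ambainis et al. [2010]. There the formula is known, whereas here the tree is the unknown data and its subtree sizes have to be inferred from the sample.

## 10. CONCLUSIONS AND FUTURE WORK

For queries that descend key–foreign key relationships, the worst-case accuracy of independent samples at a fixed ratio is governed by alternation. Level one admits a polynomial rate. Every higher level has a logarithmic rate, even under a known two-pattern workload. From level three on, the exponent is exactly 2, however many antijoins are added.

Three questions remain open. For level-two queries other than $Q_2$, we locate the exponent only between 2 and 3. We have not determined the powers of $\log\log N$. Finally, it would be useful to extend the classification to HAVING clauses and to schemas in which outer tuples share matches to a limited extent.

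## REFERENCES

S. Acharya, P. B. Gibbons, V. Poosala, and S. Ramaswamy. 1999. Join synopses for approximate query answering. In *SIGMOD*.

A. Ambainis, A. M. Childs, B. W. Reichardt, R. Špalek, and S. Zhang. 2010. Any AND-OR formula of size $N$ can be evaluated in time $N^{1/2+o(1)}$ on a quantum computer. *SIAM J. Comput.* 39, 6.

T. Brailovskaya and M. Z. Rácz. 2021. Tree trace reconstruction using subtraces. arXiv:2102.01541.

M. Charikar, S. Chaudhuri, R. Motwani, and V. Narasayya. 2000. Towards estimation error guarantees for distinct values. In *PODS*.

A. De, R. O'Donnell, and R. A. Servedio. 2017. Sharp bounds for population recovery. arXiv:1703.01474.

J. F. Groote and F. Vaandrager. 1992. Structured operational semantics and bisimulation as a congruence. *Inf. Comput.* 100, 2.

S. Jana, Y. Polyanskiy, and Y. Wu. 2020. Extrapolating the profile of a finite population. In *COLT*. arXiv:2005.10561.

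C. Jermaine, A. Dobra, A. Pol, and S. Joshi. 2005. Online estimation for subset-based SQL queries. In *VLDB*.

S. Joshi and C. Jermaine. 2009. Sampling-based estimators for subset-based queries. *VLDB J.* 18, 1.

T. Liu and C. Wang. 2020. Understanding the hardness of approximate query processing with joins. arXiv:2010.00307.

A. Moitra and M. Saks. 2013. A polynomial time algorithm for lossy population recovery. In *FOCS*.

N. Nisan and M. Szegedy. 1994. On the degree of Boolean functions as real polynomials. *Comput. Complexity* 4.

Y. Polyanskiy, A. T. Suresh, and Y. Wu. 2017. Sample complexity of population recovery. In *COLT*. arXiv:1702.05574.

S. Raskhodnikova, D. Ron, A. Shpilka, and A. Smith. 2009. Strong lower bounds for approximating distribution support size and the distinct elements problem. *SIAM J. Comput.* 39, 3.

F. Rusu, Z. Zhuang, M. Wu, and C. Jermaine. 2015. Workload-driven antijoin cardinality estimation. *ACM Trans. Database Syst.* 40, 3, Article 16.

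R. Špalek. 2008. A dual polynomial for OR. arXiv:0803.4516.

Y. Wu and P. Yang. 2018. Sample complexity of the distinct elements problem. *Math. Stat. Learn.* 1. arXiv:1612.03375.
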